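# The Price of Locality in Streaming PCA: A Tight Lower Bound for Synaptic Rules of Bounded Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Chou and Wang [COLT 2020] proved that the biological Oja's rule solves streaming PCA from a random start at a rate within logarithmic factors of the information-theoretic bound. We ask whether a better local rule could remove the logarithm of the dimension $n$. Each synapse may use unlimited memory and computation, but it sees only its own input and the output of the neuron.

For fixed $\theta\in(0,1/3]$, we construct unit-norm inputs with eigenvalue gap $\theta/n$ on which a non-local algorithm needs $O(n)$ samples. On these inputs, every local rule for a single linear neuron needs $(1-o(1))\,n\ln n/\theta^2$ samples, provided its nonzero weights have magnitudes between $\exp(-n^{o(1)})$ and $\exp(n^{o(1)})$. For fixed accuracy and confidence, the biological Oja's rule with suitable learning rates needs only $n\ln n/\theta^2+O(n)$ samples, so the leading constant is exact. We prove the same lower bound for spiked Gaussian inputs and $n^{o(1)}$ neurons, provided the weights stay spread across the inputs. The proofs observe a small random set of synapses and show that it can simulate the rest of the network.

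## 1 Introduction

A synapse has a narrow view of the world. It is exposed to the activity of two neurons, yet the weights of many synapses together come to encode global features of the input. The standard example is Oja's rule [Oja82], under which a linear neuron learns the top principal component of an $n$-dimensional stream. Motivated by the speed of adaptation in the retina, Chou and Wang [CW20] gave the first convergence rate for this rule. Their bound has no explicit dependence on $n$ from a warm start, and it pays logarithmic factors in $n$ from a random start.

Oja's rule is only one local rule among many. Real synapses have rich internal states, which can greatly improve their performance as memories [BF16]. A synapse could record its inputs, revisit them later, or use its weight to signal to other synapses through the neuron. An analysis of one dynamic says nothing about such mechanisms.

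In this work, we construct inputs on which these mechanisms do not help, even in the leading constant.

**Theorem 1.1 (informal).** *There is a family of input distributions on which streaming PCA can be solved with $O(n)$ samples, while every single-neuron local rule with dynamic range $\exp(n^{o(1)})$ needs $\Omega(n\log n)$ samples. On this family, the biological Oja's rule matches the lower bound up to a factor $1+o(1)$.*

Section 1.1 defines the model and Section 1.2 states the results. Section 1.3 explains the proof, and Section 1.4 compares it with earlier work.

### 1.1 Local rules and streaming PCA

In streaming PCA, i.i.d. unit vectors $x_1,x_2,\ldots\in\mathbb R^n$ arrive one at a time. The matrix $A=\mathbb E[xx^\top]$ has eigenvalues $\lambda_1>\lambda_2\ge\cdots$, with $\mathsf{gap}=\lambda_1-\lambda_2$ and top unit eigenvector $\bar v$. The goal is to find, with probability $1-\delta$, a vector $w$ whose *overlap*
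$$\mathrm{ov}(w)=\langle w,\bar v\rangle^2/\|w\|^2$$
is at least $1-\epsilon$. We set $\mathrm{ov}(0)=0$.

A linear neuron with weights $w_{t-1}$ responds to $x_t$ with $y_t=\langle w_{t-1},x_t\rangle$. The biological Oja's rule is
$$w_t=w_{t-1}+\eta_ty_t(x_t-y_tw_{t-1}).\tag{1.1}$$
In [CW20], a local update is a function of the synapse's previous weight, its current input and the current output. We allow much more.

**Definition 1.2 (Local rule).** A local rule is a family of Borel functions $F_{t,i}$, with
$$w_{t,i}=F_{t,i}\big(R;\ x_{1,i},\ldots,x_{t,i};\ y_1,\ldots,y_t\big).$$
Here $R$ is shared randomness, independent of the input distribution and of the inputs.

The variable $R$ includes any random initialization. Different synapses may run different programs, no continuity is required, and $y_t$ is observed exactly.

**Which inputs are informative?** Some inputs force a factor $\log n$ on every algorithm. For example, if the inputs are coordinate vectors, PCA amounts to finding the most likely face of a nearly fair die. Such examples reveal nothing about locality.

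> **Question.** When an unrestricted algorithm needs only $O(\lambda_1/\mathsf{gap}^2)$ samples, can a local rule do as well? If not, how much faster than Oja's rule can it be?

### 1.2 Our results

Fix $\theta\in(0,1/3]$. In Section 3 we define distributions $\mathcal D_v$ on the unit sphere, indexed by $v\in\{\pm1\}^n$, with $\bar v=v/\sqrt n$, $\lambda_1=(1+\theta)/n$ and $\mathsf{gap}=\theta/n$.

**Theorem 1.3 (The price of locality).** *Fix $\epsilon,\delta\in(0,1)$, let $n$ be large, and let $v$ be uniformly random. The following hold for streaming PCA on $\mathcal D_v$.*

- *(Lower bound) Let $L\ge1$. A local rule whose nonzero weights have magnitudes in $[e^{-L},e^L]$ needs at least $\frac n{\theta^2}\big(\ln\frac nL-O(\ln\ln n)\big)$ samples.*
- *(Oja's rule) With a suitable schedule, rule (1.1) needs at most $\frac n{\theta^2}\ln n+O(n)$ samples.*
- *(Without locality) A polynomial-time algorithm that stores its inputs needs $O(n)$ samples.*

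The range condition limits the exponent of a weight and leaves its precision unrestricted. We impose it because an unbounded exponent can write an arbitrarily long message into the order of magnitude of $y_t$. The bound remains $\Omega(n\log n)$ even for $L=n^{0.99}$.

Our second result, Theorem 4.2, concerns the spiked Gaussian model $N(0,I+\theta\bar v\bar v^\top)$ and networks of $k$ neurons whose outputs are visible to all synapses. If $k=n^{o(1)}$ and no input has leverage above $n^{-1+o(1)}$ in the weight matrix, then $(1-o(1))\,n\ln n/\theta^2$ samples are again necessary. Ordinary PCA needs $O(n)$ samples in this model.

**Biological perspectives.** On these inputs, the logarithmic delay comes from what a synapse can observe. A synapse that remembers its entire history learns no faster, to leading order, than one that stores a single number and follows Oja's rule.

### 1.3 Technical overview

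**Insight 1: An ODE for information.** We begin with a heuristic. Suppose the weights have overlap $K$. The part of the correlation between $x_{t,i}$ and $y_t$ that depends on $v_i$ has size $\theta\sqrt{K/n}$. So synapse $i$ gains signal-to-noise ratio $\theta^2K/n$ per step. The overlap should not exceed the ratio accumulated so far. This suggests $dK/dt\le\theta^2K/n$ with $K(0)\approx1/n$, which gives the time $n\ln n/\theta^2$.

The heuristic ignores communication. Synapses can modulate the variance of $y_t$ and thereby broadcast on the order of one bit per step. Over the whole run, this is more than the $n$ bits needed to describe $v$. Moreover, after $O(n)$ steps the synapses jointly hold enough data to estimate $v$. Counting bits therefore cannot give the bound.

**Insight 2: A random patch simulates the rest.** We observe only a random *patch* of $n/\mathrm{polylog}\,n$ synapses. The rule does not know the patch, so the patch's weights are a fair sample of all weights. From this sample one can predict the law of the other synapses' contribution to $y_t$, including any deliberate signaling. We compare the true process with one in which this contribution is simulated. The relative entropy per step is the term in Insight 1 plus a small sampling error.

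**Insight 3: The patch alone learns almost nothing.** In the simulated process, all information about $v$ comes from the patch's own inputs. The patch is too small to detect the principal component, and its posterior is sub-Gaussian with constant $1+o(1)$. Any overlap in the true process must therefore be paid for in relative entropy. This closes the recursion with the sharp constant.

### 1.4 Related works

**Analyses of particular dynamics.** The closest results concern specific algorithms. Ben Arous, Gheissari and Jagannath [BGJ21] identified the $n\log n$ time scale for online stochastic gradient descent on problems of this type. Dey [Dey26] found the exact threshold for the normalized Oja's rule with a constant learning rate on spiked Gaussian inputs. At the best rate it is $n\ln n/\theta^2$ in our notation. We show that this threshold is a barrier for whole classes of local rules. We know of no earlier superlinear sample lower bound that separates local rules with unbounded memory from unrestricted PCA.

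| Reference | Algorithms | Inputs | Samples |
|---|---|---|---|
| [CW20] | biological Oja's rule | any unit-norm, here $\mathcal D_v$ | $O(n\log^3n)$ |
| [Dey26] | normalized Oja's rule, best constant rate | Gaussian | $(1\pm o(1))\,n\ln n/\theta^2$ |
| This work | biological Oja's rule | $\mathcal D_v$ | $\le n\ln n/\theta^2+O(n)$ |
| This work | all local rules with $L=n^{o(1)}$ | $\mathcal D_v$ | $\ge(1-o(1))\,n\ln n/\theta^2$ |
| This work | all $n^{o(1)}$-spread local rules, $n^{o(1)}$ neurons | Gaussian | $\ge(1-o(1))\,n\ln n/\theta^2$ |

*Table 1: Samples needed to reach a small constant overlap, for fixed $\theta$.*

**Lower bounds in other models.** Simchowitz, El Alaoui and Recht [SER18] proved logarithmic lower bounds for PCA with matrix-vector queries. We borrow from them the idea of a recursion between information and overlap. Celentano, Montanari and Wu [CMW20] bounded the error of general first-order methods for a fixed number of iterations. Shamir [Sha14] studied memory and communication constraints, and [RYA25, TH26] studied covariance estimation with features split among parties that have bit budgets. Baldi and Sadowski [BS16] developed a general framework for local learning rules.

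**Techniques.** Our comparison of two processes follows the spirit of the relative entropy method for mean-field limits [JW18]. We control the patch's posterior with a theorem of Anari, Jain, Koehler, Pham and Vuong [AJK+24]. The upper bound for Oja's rule uses the ODE trick and stopped martingales of [CW20]. The non-local algorithm follows Guédon and Vershynin [GV16].

## 2 Preliminaries

### 2.1 Notations

Write $\ell=\ln n$. Constants $C,c>0$ and implicit constants may depend on $\theta$, and $n$ is sufficiently large. Norms are Euclidean or operator norms unless marked otherwise. For a set $P$ of coordinates, $x_P$ is the restriction of $x$ to $P$. We use the convention $0/0=0$.

For $\Phi:\{\pm1\}^d\to\mathbb R$, we write $\nabla^2\Phi$ for the Hessian of its multilinear extension. We call $\Phi$ *smooth* if $\|\nabla^2\Phi(\sigma)\|\le1/\ell$ for every $\sigma\in\{\pm1\}^d$.

### 2.2 Probability toolbox

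We use the chain rule and convexity of relative entropy, and the Donsker–Varadhan inequality
$$\mathbb E_\mu Y\le\mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^Y.$$
For probability densities $f,g$, Taylor's theorem applied to $f\ln(f/g)-f+g$ gives
$$\mathrm{KL}(f\|g)\le\int\frac{(f-g)^2}{2\min(f,g)}.\tag{2.1}$$

**Lemma 2.1 (Matrix Bernstein [Tro12, GN10]).** *Let $X_i$ be independent, centered, symmetric $r\times r$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$. Then*
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge z\Big]\le2r\exp\Big(-\frac{cz^2}{\sigma^2+bz}\Big).$$
*The same bound holds for uniform sampling without replacement from a centered finite family.*

**Lemma 2.2 ([AJK+24, Theorem 2]).** *There are absolute constants $c_0,C_0>0$ with the following property. If $\pi\propto e^\Phi$ on $\{\pm1\}^d$ and $b=\max_\sigma\|\nabla^2\Phi(\sigma)\|\le c_0$, then the Glauber dynamics for $\pi$ has spectral gap at least $1/((1+C_0b)d)$.*

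**Corollary 2.3.** *Let $\gamma_0=(1-1/\ell)/(1+C_0/\ell)$. If $\Phi$ is even and smooth, $\pi\propto e^\Phi$, and $0\preceq\Gamma\preceq I$, then*
$$\mathbb E_\pi\exp(\gamma_0\,\sigma^\top\Gamma\sigma/2)\le\exp(\ell\operatorname{tr}\Gamma/2).$$

*Proof.* The Poincaré inequality from Lemma 2.2, applied to linear functions, gives $\mathrm{Cov}_\pi(\sigma)\preceq(1+C_0/\ell)I$. Adding a linear function to $\Phi$ leaves its Hessian unchanged, so this bound holds for every exponential tilt of $\pi$. Since $\pi$ is centered, it follows that
$$\ln\mathbb E_\pi e^{\langle z,\sigma\rangle}\le(1+C_0/\ell)\|z\|^2/2.$$
Exponentiate and average over $z\sim N(0,\gamma_0\Gamma)$. The left side of the claim is then at most $\det(I-(1-1/\ell)\Gamma)^{-1/2}$. Finally, $-\ln(1-(1-1/\ell)u)\le\ell u$ for $u\in[0,1]$. ∎

## 3 The Hard Inputs

Fix $\theta\in(0,1/3]$. For a large integer $m$, set
$$s=\lceil\ln^4m\rceil,\qquad n=3sm,\qquad\beta=\theta/(s-1).$$
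Thus $s=\Theta(\ell^4)$. Divide the coordinates into $s$ *groups*, each consisting of $m$ *triples*. For $u\in\mathbb R^n$, let $u_{a,j}\in\mathbb R^3$ be triple $j$ of group $a$. Let $u^{(a)}$ be $u$ with all groups other than $a$ set to zero.

For $h\in[-\sqrt3,\sqrt3]^s$, define $\rho(h)=1+\beta\sum_{a<b}h_ah_b$. Completing the square gives
$$\tfrac14\le1-\tfrac\beta2\|h\|^2\le\rho(h)\le s.\tag{3.1}$$

**Definition 3.1.** Under $\mathcal D_0$, draw $J_a$ uniformly from $[m]$ and $\xi_a$ uniformly from the unit sphere of $\mathbb R^3$, all independently, for $a\in[s]$. The input is $x_{a,J_a}=\xi_a/\sqrt s$, with all other triples zero. For $v\in\{\pm1\}^n$, let $h_a=\langle v_{a,J_a},\xi_a\rangle$. The law $\mathcal D_v$ has density $\rho(h)$ with respect to $\mathcal D_0$.

We call the triples $(a,J_a)$ *active*. Every input has norm one.

**Lemma 3.2.** *The law $\mathcal D_v$ is a probability distribution with the following properties.*

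1. *The vector $J$ is uniform, and each pair $(J_a,\xi_a)$ has the same law as under $\mathcal D_0$.*
2. *The top eigenvector of $A$ is $\bar v=v/\sqrt n$. Also $\lambda_1=(1+\theta)/n$, $\lambda_2=1/n$ and $\lambda_n=(1-\beta)/n$.*
3. *Let $\psi(u)=s^{-1}\sum_a\|u_{a,J_a}\|^2$. For all $u$ and $r\ge2$, $\ \mathbb E[|\langle u,x\rangle|^r\mid J]\le(Cr\psi(u))^{r/2}$.*

*Proof.* Under $\mathcal D_0$ and given $J$, the $h_a$ are independent with mean zero and variance one. Hence $\mathbb E_0[\rho\mid J,\xi_a]=1$. This proves the normalization and item 1.

Since $\mathbb E_0[x^{(a)}h_a]=v^{(a)}/(3m\sqrt s)$, we have
$$A=\frac In+\frac{\beta s}{n^2}\Big(vv^\top-\sum_av^{(a)}v^{(a)\top}\Big).$$
The second term has eigenvalue $\theta/n$ on $v$, eigenvalue $-\beta/n$ on the rest of the span of the $v^{(a)}$, and eigenvalue zero elsewhere. This proves item 2.

Item 3 holds under $\mathcal D_0$ by Hoeffding's inequality. It transfers to $\mathcal D_v$ by Cauchy–Schwarz, because $\mathbb E_0[\rho^2\mid J]=1+\beta^2\binom s2\le2$. ∎

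## 4 Main Result

We say that $w$ has *range $L$* if each triple of $w$ is zero or has norm in $[e^{-L},e^L]$. The coordinatewise condition in Theorem 1.3 implies range $L+1$.

**Theorem 4.1 (Main Theorem).** *Fix $\theta\in(0,1/3]$ and let the inputs be i.i.d. from $\mathcal D_v$.*

1. *(Lower bound) Let $v$ be uniform on $\{\pm1\}^n$. For every local rule, every $L\ge1$ and every $T$,*
$$\Pr\Big[\exists t\le T:\ w_0,\ldots,w_t\text{ have range }L\text{ and }\mathrm{ov}(w_t)\ge\frac1\ell\Big]\le\frac{CL\ell^{34}}n\,e^{\theta^2T/n}.$$
2. *(Oja's rule) Fix $\epsilon,\delta\in(0,1)$. For large $n$ there are deterministic learning rates and a time $T\le n\ell/\theta^2+O_{\epsilon,\delta}(n)$ such that the following holds for every $v$. Started from a uniform unit vector, with probability at least $1-\delta$, rule (1.1) has range $O(\ell^5)$ up to time $T$ and satisfies $\mathrm{ov}(w_T)\ge1-\epsilon$.*
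3. *(Without locality) For every $v$, a polynomial-time algorithm reaches overlap $1-\epsilon$ from $O(n/\epsilon^2)$ samples, with probability at least $1-e^{-n}$.*

For a network of $k$ neurons, the weights form a matrix $W_t\in\mathbb R^{n\times k}$ and the output is $y_t=W_{t-1}^\top x_t\in\mathbb R^k$. Definition 1.2 applies with $w_{t,i}$ replaced by row $i$ of $W_t$. Let $\Pi_t$ be the orthogonal projector onto the column span of $W_t$. We call $W_t$ *$\Lambda$-spread* if $\max_i(\Pi_t)_{ii}\le\Lambda/n$. For $k=1$, this says $\|w_t\|_\infty^2\le\Lambda\|w_t\|^2/n$.

**Theorem 4.2 (Gaussian inputs).** *Fix any $\theta>0$. Let $v$ be uniform on $\{\pm1\}^n$ and let the inputs be i.i.d. $N(0,I+\theta\bar v\bar v^\top)$. For every local rule with $k$ neurons, every $\Lambda\ge1$ and every $T$,*
$$\Pr\Big[\exists t\le T:\ W_0,\ldots,W_t\text{ are }\Lambda\text{-spread and }\|\Pi_t\bar v\|^2\ge\frac1\ell\Big]\le\frac{Ck\Lambda\ell^{17}}n\,e^{\theta^2T/n}.$$

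The exponent in Theorem 4.2 is also sharp. The local rule $w_t=w_{t-1}+(\theta/n)y_tx_t$ follows the same direction as the normalized Oja's rule. From a uniform start it reaches constant overlap in $(1+o(1))n\ell/\theta^2$ steps [Dey26, Theorem 3.5]. The law of its weights is invariant under rotations fixing $v$, so with high probability they are $O(\ell)$-spread throughout.

**Proof structure.** Section 5 develops the common framework. Sections 6 and 7 apply it to prove Theorem 4.1(1) and Theorem 4.2. Both bounds are trivial for $T>n\ell/\theta^2$, so we assume $T\le n\ell/\theta^2$ in Sections 5–7. Section 8 proves Theorem 4.1(2), and Appendix A proves Theorem 4.1(3).

## 5 The Patch Framework

Let $\mathcal F_t$ be generated by $v,R,x_1,\ldots,x_t$. A *patch* is a random set $P$ of $d=pn$ coordinates, independent of the entire run. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $P$.

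In both of our models, the law of $x_P$ depends on $v$ only through $v_P$, and its likelihood is positive and even in $v_P$. Let $\Phi_t(\sigma)$ be the log-likelihood of $v_P=\sigma$ given $x_{1,P},\ldots,x_{t,P}$.

An application of the framework specifies three objects.

- An *outside signal* $U_t$, which is $\mathcal G_t$-measurable. The *view* at time $t$ is $V_t=(P,R,(x_{i,P},U_i)_{i\le t})$.
- A *simulator*, which generates a substitute for $U_{t+1}$ from $V_t$ and $x_{t+1,P}$ alone.
- Matrices $\Gamma_t$, defined as functions of the view, with $0\preceq\Gamma_t\preceq I$. We put $Z_t=v_P^\top\Gamma_tv_P$.

The *reference kernel* draws $x_{t+1,P}$ from its true law given $v_P$ and then runs the simulator. Let $\Delta_t$ be the relative entropy of the true law of $(x_{t+1,P},U_{t+1})$ given $\mathcal G_t$ with respect to this kernel.

**Lemma 5.1 (Information recursion).** *Let $\tau$ be a stopping time for $(\mathcal G_t)$ and let $B\ge1$. Suppose that*

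1. *$\operatorname{tr}\Gamma_t\le B$ for every view;*
2. *for each $t\le T$, the function $\Phi_t$ is smooth with probability at least $1-1/n$;*
3. *for each $t<T$,*
$$\mathbb E[\mathbf 1_{\tau>t}\Delta_t]\le\Big(1+\frac C\ell\Big)\frac{\theta^2}{2n}\,\mathbb E[\mathbf 1_{\tau>t}Z_t]+\frac Bn.$$

*Then $\mathbb E\max_{t\le T\wedge\tau}Z_t\le C\ell B\,e^{\theta^2T/n}$.*

*Proof.* Define modified views $\tilde V_t$ that equal $V_t$ for $t\le\tau$ and evolve by the reference kernel afterward. Let $D_t$ be the relative entropy of the law of $(v_P,\tilde V_t)$ with respect to the law obtained by using the reference kernel from the start. Then $D_0=0$. A step taken at or after $\tau$ has the reference law given the whole past. The chain rule and convexity therefore give
$$D_{t+1}\le D_t+\mathbb E[\mathbf 1_{\tau>t}\Delta_t].\tag{5.1}$$

The simulator does not use $v_P$. So, under the reference law, the posterior of $v_P$ given the view $\tilde V_t$ is $\pi_t\propto e^{\tilde\Phi_t}$, where $\tilde\Phi_t$ is computed from the patch inputs in $\tilde V_t$. In the modified process these inputs are still i.i.d. with their true law given $(v,P)$. Hence condition 2 also holds for $\tilde\Phi_t$.

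Let $Y_t=\max_{i\le t}v_P^\top\Gamma_i(\tilde V_i)v_P$, which is at most $d$. When $\tilde\Phi_t$ is smooth, Corollary 2.3 gives
$$\mathbb E_{\pi_t}e^{\gamma_0Y_t/2}\le(t+1)e^{\ell B/2}.$$
Apply the Donsker–Varadhan inequality conditionally on each such view. The average conditional relative entropy is at most $D_t$, and the remaining views contribute at most $d/n\le1$ to $\mathbb EY_t$. Thus
$$\mathbb E\max_{i\le t\wedge\tau}Z_i\le\mathbb EY_t\le(2+C/\ell)D_t+C\ell B.\tag{5.2}$$

Combining (5.1), condition 3 and (5.2), we get
$$D_{t+1}\le\Big(1+\Big(1+\frac C\ell\Big)\frac{\theta^2}n\Big)D_t+\frac{C\ell B}n.$$
Since $\theta^2T/n\le\ell$, this gives $D_T\le C\ell Be^{\theta^2T/n}$. Now apply (5.2) at time $T$. ∎

## 6 Lower Bound for the Hard Inputs

We prove Theorem 4.1(1) even when the three synapses of each triple share their inputs. In this larger class, a triple can replace an out-of-range weight vector by zero. The run is unchanged before the first violation, so we may assume that the range is always $L$.

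Let $N=\lfloor m/s^2\rfloor$ and $p=N/m$. The patch consists of a uniform set $P_a$ of $N$ triples from each group $a$, chosen independently. The outside signal lists the contributions
$$u_a=\langle w_{a,J_a},\xi_a\rangle$$
for the groups with $J_a\notin P_a$, without revealing $J_a$. By induction, the view determines all past outputs and the weights of the patch. We compute the patch's weights from a simulated view in the same way.

### 6.1 The simulator and the score

Fix a time and a group $a$, and drop these indices. Let $r_j=\|w_j\|$. Under $\mathcal D_0$ and given $J_a=j$, the contribution $u_a$ is uniform on $[-r_j,r_j]$, by Archimedes' theorem.

All integrals over $u$ are with respect to Lebesgue measure plus a unit atom at zero. If $r_j>0$, put
$$f_j(u)=\frac{\mathbf 1_{0<|u|\le r_j}}{2r_j},\qquad g_j(u)=f_j(u)\frac{u\,w_j}{r_j^2}.$$
If $r_j=0$, put $f_j=\mathbf 1_{\{0\}}$ and $g_j=0$. Then $f_j$ is the density of $u_a$ given $J_a=j$, and $g_j/f_j=\mathbb E_0[\xi_a\mid J_a=j,u_a=u]$.

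The range condition gives $\|g_j\|\le f_j\le F$, where
$$F(u)=\mathbf 1_{u=0}+\frac{\mathbf 1_{0<|u|\le e^L}}{2\max(|u|,e^{-L})},\qquad Q:=\int F=2L+2.$$

For a set $S$ of triples in the group, write $f_S=\sum_{j\in S}f_j$. The simulator draws the missing contributions independently, with densities
$$q_a=\frac{f_{P_a}+F}{N+Q}.$$
This is a version of Laplace's add-one estimator. It estimates $f_a^{\rm out}=f_{[m]\setminus P_a}/(m-N)$.

**Lemma 6.1 (Sampling error).** *For any fixed weights of range $L$, $\ \mathbb E_P\,\mathrm{KL}(f_a^{\rm out}\|q_a)\le2Q/N$.*

*Proof.* Draw $i$ uniformly outside $P_a$ and put $S=P_a\cup\{i\}$. Then $f_a^{\rm out}=\mathbb E_if_i$. Also $f_{P_a}+F\ge f_S$ and $(m-N)f_a^{\rm out}\le f_{[m]\setminus S}+F$. Given $S$, the index $i$ is uniform in $S$. Hence, pointwise in $u$,
$$\mathbb E\frac{(f_a^{\rm out})^2}{f_{P_a}+F}\le\mathbb E\Big[\frac{f_i}{f_S}\cdot\frac{f_{[m]\setminus S}+F}{m-N}\Big]\le\frac{\mathbb Ef_{[m]\setminus S}+F}{(N+1)(m-N)}.$$
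Integrating and using $N\le m-N$ gives
$$\mathbb E\int\frac{(f_a^{\rm out})^2}{q_a}\le\frac{N+Q}{N+1}\cdot\frac{m-N-1+Q}{m-N}\le\Big(1+\frac QN\Big)^2.$$
By Jensen's inequality, the expected relative entropy is at most the logarithm of the left side. ∎

A rule might encode its knowledge of $v$ in weights whose overlap is zero. We therefore use a score that dominates the overlap. Define
$$\kappa_a(S)=\frac1{|S|}\int\frac{\big(\sum_{j\in S}\langle v_j,g_j\rangle\big)^2}{f_S},\qquad\bar\kappa_a=\mathbb E_P\,\kappa_a(P_a),\qquad K_t=\frac1s\sum_a\bar\kappa_a.$$
The score $K_t$ is $\mathcal F_t$-measurable, so it does not depend on the patch.

**Lemma 6.2 (Properties of the score).**

1. *$\mathbb E_P\,\kappa_a([m]\setminus P_a)\le\bar\kappa_a$ and $\mathrm{ov}(w_t)\le K_t$.*
2. *There is a function $\Gamma_t$ of the view with $0\preceq\Gamma_t\preceq I$, $\operatorname{tr}\Gamma_t\le3sQ$ and $\mathbb E[Z_t\mid\mathcal F_t]=dK_t$.*

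*Proof.* The function $(g,f)\mapsto g^2/f$ is convex. So, if $|S|\ge N$, then $\kappa_a(S)$ is at most the average of $\kappa_a$ over the $N$-subsets of $S$. This proves the first inequality, and also $\kappa_a([m])\le\bar\kappa_a$.

Next, $\int ug_j=w_j/3$ and $\int u^2f_j=r_j^2/3$. Cauchy–Schwarz gives
$$\kappa_a([m])\ge\frac{\langle v^{(a)},w^{(a)}\rangle^2}{3m\|w^{(a)}\|^2}.$$
A second application, over the groups, gives $\langle v,w\rangle^2/\|w\|^2\le3m\sum_a\kappa_a([m])\le nK_t$. This proves item 1.

For item 2, stack the vectors $g_j$, $j\in P_a$, into a vector $g\in\mathbb R^{3N}$. Let $\Gamma_t$ be block diagonal, with block $3\int gg^\top/f_{P_a}$ for group $a$. For any $z\in\mathbb R^{3N}$, Cauchy–Schwarz and Jensen give
$$3\int\frac{\langle z,g\rangle^2}{f_{P_a}}\le3\sum_j\int\frac{\langle z_j,g_j\rangle^2}{f_j}\le3\sum_j\mathbb E_0\langle z_j,\xi_a\rangle^2=\|z\|^2.$$
Since $\|g\|^2\le Ff_{P_a}$, each block has trace at most $3Q$. Finally, $Z_t=3N\sum_a\kappa_a(P_a)$ and $d=3sN$. ∎

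### 6.2 The information gained in one step

**Lemma 6.3.** *On the event $K_t\le p/\ell$,*
$$\mathbb E[\Delta_t\mid\mathcal F_t]\le\Big(1+\frac C\ell\Big)\frac{\theta^2pK_t}2+\frac{Cs^4L}n.$$

*Proof.* Fix the run up to time $t$, and first fix $P$ as well. For the next input, let $O_a=(J_a,\xi_a)$ if $J_a\in P_a$, and let $O_a=u_a$ otherwise. Together the $O_a$ carry the same information as $(x_{t+1,P},U_{t+1})$. Under $\mathcal D_0$ they are independent. Call their joint law $\mu$.

Write $\mathbb E_0[h_a\mid O_a]=h_a'+h_a''$, where
$$h_a'=h_a\mathbf 1_{J_a\in P_a},\qquad h_a''=\frac{\sum_{j\notin P_a}\langle v_j,g_j(u_a)\rangle}{f_{[m]\setminus P_a}(u_a)}\,\mathbf 1_{J_a\notin P_a}.$$
Under $\mu$, both variables are centered, they have disjoint supports, and they are bounded by $\sqrt3$. Their second moments are $p$ and $(1-p)\kappa_a([m]\setminus P_a)$. By Lemma 6.2, the latter averages to at most $\bar\kappa_a$ over $P_a$.

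Because $\rho$ is multilinear, the true law of $(O_a)_a$ is $\rho(h'+h'')\mu$. The reference kernel is $\rho(h')\hat\mu$, where $\hat\mu$ is $\mu$ with each $f_a^{\rm out}$ replaced by $q_a$. By Lemma 3.2(1), the true law has the same single-group marginals as $\mu$. Therefore
$$\Delta_t=(1-p)\sum_a\mathrm{KL}(f_a^{\rm out}\|q_a)+\mathrm{KL}\big(\rho(h'+h'')\mu\,\big\|\,\rho(h')\mu\big).\tag{6.1}$$
By Lemma 6.1, the first term averages to at most $2sQ/N\le Cs^4L/n$.

For the second term, take expectations over both $P$ and $\mu$. The groups remain independent. The difference of the two densities is
$$\beta\sum_{a<b}\big(h_a'h_b''+h_a''h_b'+h_a''h_b''\big),$$
and all products in this sum are mutually orthogonal. Its second moment is therefore at most
$$\beta^2\sum_{a<b}\big(p\bar\kappa_a+p\bar\kappa_b+\bar\kappa_a\bar\kappa_b\big)\le\beta^2s^2\Big(pK_t+\frac{K_t^2}2\Big)\le\Big(1+\frac C\ell\Big)\theta^2pK_t.\tag{6.2}$$

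Let $\mathcal E$ be the event $\|h'+h''\|^2\le s/\ell$. On $\mathcal E$, both densities are at least $1-1/\ell$, by (3.1). The quantity $\|h'+h''\|^2$ is a sum of independent variables in $[0,3]$, with total mean at most $s(p+K_t)\le1$. Hence $\mathbb E\exp(\|h'+h''\|^2/3)\le2$, and $\Pr[\mathcal E^c]\le2e^{-s/(3\ell)}$.

Now apply (2.1). The contribution of $\mathcal E$ is at most the bound in (6.2) divided by $2(1-1/\ell)$. By (3.1), the contribution of $\mathcal E^c$ is at most $2s^2\Pr[\mathcal E^c]\le1/n$. ∎

### 6.3 The patch likelihood is smooth

**Lemma 6.4.** *For each $t\le T$, the function $\Phi_t$ is smooth with probability at least $1-1/n$.*

*Proof.* Fix $v$ and $P$. Consider one input, and let $b$ be the number of active triples in the patch. Embed their vectors $\xi_a$ as orthonormal vectors $\zeta_1,\ldots,\zeta_b\in\mathbb R^d$. This input adds $\ln(1+\beta S(\sigma))$ to the log-likelihood, where
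$$S(\sigma)=\sum_{i<j}\langle\sigma,\zeta_i\rangle\langle\sigma,\zeta_j\rangle.$$
We have $b\sim\mathrm{Bin}(s,p)$ and $sp\le1/s$. So $\Pr[b>\ell]\le s^{-\ell}=n^{-\omega(1)}$.

*The quadratic part.* The Hessian of $S$ is $X=\sum_{i\ne j}\zeta_i\zeta_j^\top$. It vanishes when $b\le1$. Otherwise it has norm $b-1$ and is supported on the active triples. Consequently
$$\mathbb EX^2\preceq\frac1m\,\mathbb E[\mathrm{Bin}(s-1,p)^2]\,I\preceq\frac{2sp}mI.$$
As in Lemma 3.2, $\mathbb EX$ is $\beta v_Pv_P^\top/(9m^2)$ with its diagonal group blocks removed. So $\|\mathbb EX\|\le\beta d/(9m^2)$.

Sum the matrices $\beta X\mathbf 1_{b\le\ell}$ over $t\le T$ inputs. The mean has norm $O(\ell p)=O(\ell^{-7})$, and the variance parameter is also $O(\ell^{-7})$. Each summand has norm at most $\beta\ell=O(\ell^{-3})$. By Lemma 2.1, the sum has norm at most $1/(2\ell)$, except with probability $n^{-\omega(1)}$.

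*The remainder.* If $b\le\ell$, then $|\ln(1+\beta S)-\beta S|\le C\beta^2\ell^4$ on the cube. This remainder depends on at most $3\ell$ coordinates and vanishes when $b\le1$. Its Hessian entries are averaged second differences, so each Hessian row has absolute sum at most $C\beta^2\ell^5$.

A given row is affected only when its triple is active together with another triple of the patch. The number of such inputs is binomial, with mean at most $Tsp/m=O(\ell)$. By Chernoff's inequality, it is $O(\ell)$ for all rows, except with probability $n^{-2}$. The summed remainders thus have Hessian norm $O(\beta^2\ell^6)=O(\ell^{-2})$ at every $\sigma$. Adding the two parts proves the lemma. ∎

### 6.4 Wrap up

*Proof of Theorem 4.1(1).* Let $\tau$ be the first time at which $K_t>p/\ell$. It is a stopping time for $(\mathcal F_t)$. Lemmas 6.2–6.4 verify the conditions of Lemma 5.1 with $B=Cs^4L$. Using $\mathbb E[Z_t\mid\mathcal F_t]=dK_t$, we obtain
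$$\frac{dp}\ell\Pr[\tau\le T]\le\mathbb E[dK_\tau\mathbf 1_{\tau\le T}]=\mathbb E[Z_\tau\mathbf 1_{\tau\le T}]\le C\ell s^4L\,e^{\theta^2T/n}.$$
Since $dp=\Theta(n/s^4)$ and $s=\Theta(\ell^4)$, this gives $\Pr[\tau\le T]\le CL\ell^{34}e^{\theta^2T/n}/n$. Before time $\tau$, we have $\mathrm{ov}(w_t)\le K_t<1/\ell$. ∎

## 7 Lower Bound for Gaussian Inputs

*Proof of Theorem 4.2.* We may assume $k\Lambda\le n/\ell^{17}$, since the bound is otherwise trivial. Let $P$ be a uniform set of $d=\lfloor n/\ell^4\rfloor$ coordinates. Write $W=W_t$, and let $W_P$ denote its rows in $P$. We make the following choices.

- The outside signal is $U_{t+1}=W_{P^c}^\top x_{t+1,P^c}$.
- The simulator draws from $N\big(0,\frac{1-p}pW_P^\top W_P\big)$.
- The matrix $\Gamma_t$ is the projector onto the column span of $W_P$, so $\operatorname{tr}\Gamma_t\le k$.

As before, the view determines $W_P$.

**Step 1: Smoothness.** Up to a constant,
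$$\Phi_t(\sigma)=\frac\theta{2n(1+\theta p)}\sum_{i\le t}\langle\sigma,x_{i,P}\rangle^2.$$
Its multilinear Hessian is a multiple of the off-diagonal part of $\sum_ix_{i,P}x_{i,P}^\top$. By Gaussian covariance concentration [Ver18, Theorem 4.6.1], this sum is within $C(\sqrt{td}+d)$ of its mean, except with probability $2e^{-d}$. The mean is within $t\theta p$ of $tI$. So the Hessian has norm at most
$$C(\sqrt{Td}+d+Tp)/n=O(\ell^{-3/2}).$$

**Step 2: The patch is representative.** Write $W=\Xi S$, where $\Xi$ has orthonormal columns, $S$ has full row rank, and both are $\mathcal F_t$-measurable. Put
$$K_t=\|\Xi^\top\bar v\|^2,\qquad G=\Xi_P^\top\Xi_P/p,\qquad\omega=\ell\sqrt{\Lambda/d}\le1/\ell.$$
Call $P$ *representative* at time $t$ if
$$\|G-I\|\le\omega\qquad\text{and}\qquad\|\Xi_P^\top v_P-p\,\Xi^\top v\|\le\ell\sqrt k.\tag{7.1}$$

If $W_t$ is $\Lambda$-spread, the rows of $\Xi$ have squared norm at most $\Lambda/n$. Apply Lemma 2.1 to $G-I$, with $b,\sigma^2=O(\Lambda/d)$. Apply it also to each coordinate of the second vector, with $b=O(\sqrt{\Lambda/n})$ and $\sigma^2\le p$. Except with probability $n^{-\omega(1)}$, the patch is then representative at every $t\le T$ at which $W_t$ is spread.

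We have $Z_t=v_P^\top\Xi_P(pG)^{-1}\Xi_P^\top v_P$. Using $\|z+z'\|^2\le(1+1/\ell)\|z\|^2+(1+\ell)\|z'\|^2$, we see that (7.1) implies
$$dK_t\le(1+C/\ell)Z_t+Ck\ell^7.\tag{7.2}$$

**Step 3: One step.** Let $\tau$ be the first time at which $W_t$ is not spread, or $P$ is not representative, or $K_t>p/\ell$. Suppose $t<\tau$.

Since $S^\top$ is injective, we may replace the outside signal by $u=\Xi_{P^c}^\top x_{P^c}$ and the simulator by $N(0,(1-p)G)$. Put $z=\Xi_{P^c}^\top v_{P^c}/\sqrt n$. Then $\|z\|\le1$, and (7.1) gives
$$\|z\|^2\le(1+1/\ell)K_t+Ck\ell^3/n.$$
Given $\mathcal G_t$, the pair $(x_P,u)$ is centered Gaussian, with
$$\mathrm{Cov}(x_P)\succeq I,\qquad\mathrm{Cov}(u)=I-pG+\theta zz^\top,\qquad\mathrm{Cov}(u,x_P)=\theta zv_P^\top/\sqrt n.$$

Now $\Delta_t$ is the mutual information of $x_P$ and $u$, plus the relative entropy of the law of $u$ with respect to the simulator. The pair has at most one nonzero canonical correlation $\varrho$, and $\varrho^2\le\theta^2p\|z\|^2/(1-2p)$. So the mutual information is
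$$-\tfrac12\ln(1-\varrho^2)\le(1+C/\ell)\,\theta^2p\|z\|^2/2.$$
The true and simulated covariances of $u$ lie between $I/2$ and $CI$, and they differ by $I-G+\theta zz^\top$. The second relative entropy is therefore at most $C\|I-G+\theta zz^\top\|_F^2\le C(k\omega^2+\|z\|^4)$. Since $K_t^2\le pK_t/\ell$, we conclude that
$$\Delta_t\le\Big(1+\frac C\ell\Big)\frac{\theta^2pK_t}2+\frac{Ck\Lambda\ell^6}n.$$
By (7.2), Lemma 5.1 applies with $B=Ck\Lambda\ell^7$.

**Step 4: Conclusion.** Suppose the event in the theorem occurs and the exceptional event of Step 2 does not. Then $\tau\le T$, the patch is representative at time $\tau$, and $K_\tau>p/\ell$. By (7.2) and $k\le n/\ell^{17}$, we get $Z_\tau\ge cn/\ell^9$. Markov's inequality and Lemma 5.1 bound the probability of this by $Ck\Lambda\ell^{17}e^{\theta^2T/n}/n$. ∎

## 8 The Biological Oja's Rule Attains the Bound

We now prove Theorem 4.1(2). Fix a small $\gamma\in(0,\theta/2]$. In this section the constants $C$ do not depend on $\gamma$, while the $o(1)$ terms may. The schedule has three phases.

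1. Use $\eta_t=\gamma^4$ for $\lceil4n\ln(1/\gamma)/(\theta\gamma^4)\rceil$ steps.
2. Use $\eta_t=\theta$ for $\lceil n\ell/\theta^2\rceil$ steps.
3. Use $\eta_t=\gamma$ for $2T_3$ steps, where $T_3=\lceil n\ln(1/\gamma)/(\theta\gamma)\rceil$.

The total time is $T=n\ell/\theta^2+O_\gamma(n)$. The first phase lifts the initial overlap above the noise, the second amplifies it at the optimal rate, and the third refines it.

### 8.1 Norm and moment bounds

Write $r_t=\|w_t\|$ and $\alpha_t=\langle w_t,\bar v\rangle$.

**Lemma 8.1.** *For all $t$, we have $1\le r_t^2\le1+\theta/2$ and*
$$r_t^2-1-\eta_t/2\le(1-2\eta_ty_t^2)\,(r_{t-1}^2-1-\eta_t/2).\tag{8.1}$$

*Proof.* Expanding (1.1) gives
$$r_t^2-1=(1-2\eta_ty_t^2)(r_{t-1}^2-1)+\eta_t^2y_t^2\|x_t-y_tw_{t-1}\|^2.$$
Suppose the bounds hold at time $t-1$. Then $2\eta_ty_t^2\le7/9$ and $\|x_t-y_tw_{t-1}\|^2=1-y_t^2(2-r_{t-1}^2)\le1$. This gives $r_t^2\ge1$ and (8.1). In turn, (8.1) gives $r_t^2\le\max(r_{t-1}^2,1+\eta_t/2)$. ∎

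**Lemma 8.2.** *We have $\mathbb E[\alpha_t\mid\mathcal F_{t-1}]=H_t\alpha_{t-1}$, where $H_t$ is $\mathcal F_{t-1}$-measurable, $|H_t-1|\le C/n$, and*
$$H_t\ge1+\frac{\eta_t}n\big(1+\theta-r_{t-1}^2-\theta\alpha_{t-1}^2\big),\qquad\mathrm{Var}[\alpha_t\mid\mathcal F_{t-1}]\le C\eta_t^2\Big(\frac1{n^2}+\frac{\alpha_{t-1}^2}{sn}\Big).$$

*Proof.* Let $w=w_{t-1}$. By (1.1), we may take $H_t=1+\eta_t(\lambda_1-w^\top Aw)$. Lemma 3.2(2) gives $w^\top Aw\le(r_{t-1}^2+\theta\alpha_{t-1}^2)/n$, which proves the claims about $H_t$.

The $J_a$ are independent and uniform, so $\mathbb E\psi(w)=3\|w\|^2/n$ and $\mathrm{Var}\,\psi(w)\le\|w\|^4/(s^2m)\le C/(sn)$. Also $\psi(\bar v)=3/n$. Lemma 3.2(3) and Cauchy–Schwarz give
$$\mathbb E[y_t^2\langle x_t,\bar v\rangle^2\mid\mathcal F_{t-1}]\le C/n^2,\qquad\mathbb E[y_t^4\mid\mathcal F_{t-1}]\le C/(sn).$$
The variance bound follows. ∎

### 8.2 The ODE trick and the three phases

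*Proof of Theorem 4.1(2).* With probability $1-O(\sqrt\gamma)$, we have $\alpha_0^2\ge\gamma/n$. Condition on such a $w_0$, and define
$$M_t=\frac{\alpha_t}{\alpha_0H_1\cdots H_t},\qquad\chi_t=(\alpha_0H_1\cdots H_t)^{-2}.$$
Then $M_t$ is a martingale with $M_0=1$, the sequence $\chi_t$ is predictable, and $\alpha_t^2=M_t^2/\chi_t$. Let $\tau$ be the first time at which $|M_t-1|>\gamma$.

**The drift.** We have $H_t^{-2}\le1-2(H_t-1)+C/n^2$. So, for $t\le\tau$, Lemma 8.2 gives the linear recursion
$$\chi_t\le\Big(1-\frac{2\eta_t}n(1+\theta-r_{t-1}^2)+\frac C{n^2}\Big)\chi_{t-1}+\frac{2\eta_t\theta(1+\gamma)^2}n.$$
Let $\Sigma_t=\sum_{i\le t}\eta_i/n$. Suppose $1+\theta-r_i^2\ge g>0$ for $t_0\le i<t$, where $t\le T\wedge\tau$. Since $T/n^2=o(1)$, the recursion yields
$$\chi_t\le(1+o(1))\Big(\chi_{t_0}e^{-2g(\Sigma_t-\Sigma_{t_0})}+\frac{\theta(1+\gamma)^2}g\Big).\tag{8.2}$$
Lemma 8.1 always allows $g=\theta/2$. Hence
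$$\chi_t\le\frac{2n}\gamma e^{-\theta\Sigma_t}+C\qquad\text{for }t\le T\wedge\tau.\tag{8.3}$$

**The noise.** For $t\le\tau$ we have $\chi_t\alpha_{t-1}^2\le C$. By Lemma 8.2 and (8.3),
$$\mathbb E(M_{T\wedge\tau}-1)^2\le\frac C{\gamma n}\sum_{t\le T}\eta_t^2e^{-\theta\Sigma_t}+\frac{CT}{sn}.$$
The last term is $o(1)$. For the sum, use
$$\sum_{t>t_0}\frac{\eta_t}ne^{-\theta\Sigma_t}\le\frac{e^{-\theta\Sigma_{t_0}}}\theta.$$
During the first phase $\eta_t=\gamma^4$, and at its end $e^{-\theta\Sigma_t}\le\gamma^4$. So the second moment is at most $C\gamma^3+o(1)$. Chebyshev's inequality gives $\Pr[\tau\le T]\le C\gamma+o(1)$.

**The last phase.** On the event $\tau>T$, (8.3) gives $\chi_t\le C$ throughout the third phase. During this phase, put $e_t=(r_t^2-1-\gamma/2)_+$. By (8.1), this sequence is nonincreasing. Since $\mathbb E[y_t^2\mid\mathcal F_{t-1}]\ge\lambda_n\ge1/(2n)$, its expectation contracts by a factor $1-\gamma/n$ per step.

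After $T_3$ steps of the phase, $\mathbb Ee_t\le\gamma^{1/\theta}\le\gamma^3$. So, with probability at least $1-2\gamma^2$, we have $r_t^2\le1+\gamma$ from then on. Apply (8.2) to the last $T_3$ steps with $g=\theta-\gamma$. This gives $\chi_T\le1+C\gamma$, and therefore
$$\mathrm{ov}(w_T)=\frac{M_T^2}{\chi_Tr_T^2}\ge1-C\gamma.$$
The total failure probability is $O(\sqrt\gamma)+o(1)$. Choose $\gamma$ small in terms of $\epsilon$ and $\delta$.

**The range.** Lemma 8.1 bounds the weights from above. For the lower bound, we drop the conditioning on $w_0$. An inactive triple is multiplied by $1-\eta_ty_t^2\ge e^{-y_t^2}$. For an active triple, the component orthogonal to $\xi_a$ is multiplied by the same factor. Its norm is thus multiplied by at least $e^{-y_t^2}\sin\phi$, where $\phi$ is its angle with $\xi_a$.

Given the past and the event that the triple is active, $\xi_a$ is uniform, by Lemma 3.2(1). So $\mathbb E[1/\sin\phi]=\pi/2$. The product of $1/\sin\phi$ over the activations of one triple therefore has mean at most $(1+1/m)^T\le e^{T/m}$.

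By Markov's inequality and union bounds, the following all hold with probability $1-o(1)$:

- every such product is at most $n^2e^{T/m}$;
- $\sum_{t\le T}y_t^2\le\ell^2$;
- every initial triple has norm at least $n^{-2}$.

Since $T/m=O(\ell^5)$, the range is $O(\ell^5)$ up to time $T$. ∎

## 9 Conclusions and Future Directions

On the inputs $\mathcal D_v$, with fixed $\epsilon$ and $\delta$, the global bound of [CW20] improves from $O(n\log^3n)$ to $n\ln n/\theta^2+O(n)$. No local rule with polylogarithmic range parameter can improve this by more than an additive $O(n\log\log n)$, although $O(n)$ samples suffice without locality.

### 9.1 Biological aspects

**Large populations.** For $\Lambda$-spread weights, Theorem 4.2 gives a delay proportional to $\ln(n/(k\Lambda))$, up to lower-order terms. A weight matrix of rank $k$ has $\Lambda\ge k$, so the bound says nothing about such networks once $k\ge\sqrt n$. It would be interesting to know whether the true delay is proportional to $\ln(n/k)$, the logarithm of the convergence ratio of the pathway.

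### 9.2 Algorithmic aspects

**Localized weights on Gaussian inputs.** Theorem 4.1 needs no spread assumption, because the input decides which synapses affect the output at each step. With dense inputs, a single large weight can dominate the output while lying outside the patch. We do not know whether the spread assumption in Theorem 4.2 can be replaced by a range assumption.

## References

- [AJK+24] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024. arXiv:2307.10466.
- [BF16] M. K. Benna and S. Fusi. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.
- [BGJ21] G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- [BS16] P. Baldi and P. Sadowski. A theory of local learning, the learning channel, and the optimality of backpropagation. *Neural Networks*, 2016.
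- [CMW20] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- [CW20] C.-N. Chou and M. B. Wang. ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. *COLT*, 2020. arXiv:1911.02363.
- [Dey26] A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.
- [GN10] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- [GV16] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.
- [JW18] P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Inventiones Mathematicae*, 2018.
- [Oja82] E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.
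- [RYA25] M. R. Rahmani, M. H. Yassaee, and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.
- [SER18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- [Sha14] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- [TH26] J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: A Non-Local Algorithm with Linearly Many Samples

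*Proof of Theorem 4.1(3).* Let $T\ge n$ and $\hat A=T^{-1}\sum_{t\le T}x_tx_t^\top$. For $u\in\{\pm1\}^n$ we have $\psi(u)=3$. By Lemma 3.2(3), $\langle u,x\rangle$ is then sub-Gaussian with a constant parameter. Bernstein's inequality for sub-exponential variables and a union bound give, with probability at least $1-e^{-n}$,
$$\max_{u,u'\in\{\pm1\}^n}|u^\top(\hat A-A)u'|\le C\sqrt{n/T}.$$
By Grothendieck's inequality, $|\langle\hat A-A,Y\rangle|$ is at most twice this maximum for every $Y\succeq0$ with unit diagonal.

Let $\hat Y$ maximize $\langle\hat A,Y\rangle$ over these matrices, up to additive error $\sqrt{n/T}$. This is a semidefinite program. The matrix $vv^\top$ is feasible, $\langle A,vv^\top\rangle=1+\theta$, and $A\preceq(I+\theta\bar v\bar v^\top)/n$. Hence
$$1+\theta\,\bar v^\top(\hat Y/n)\bar v\ \ge\ \langle A,\hat Y\rangle\ \ge\ 1+\theta-C\sqrt{n/T}.$$
For $T=Cn/\epsilon^2$ with $C$ large enough, this gives $\bar v^\top(\hat Y/n)\bar v\ge1-\epsilon/2$.

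The matrix $\hat Y/n$ has trace one, so its eigenvalues other than the largest sum to at most $\epsilon/2$. Its top eigenvector $w$ therefore satisfies $1-\epsilon/2\le\mathrm{ov}(w)+\epsilon/2$. ∎
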